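\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Breg}[1]{B_{#1}}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle}

\title{A note on switching the arguments in\\ Bregman distances of $p$-th powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Bregman distance of the $p$-th power of the $\ell_p$- or $L^p$-norm,
$1<p<\infty$, changes at most by the factor $2\max\{p-1,\frac{1}{p-1}\}$
when its two arguments are exchanged. This note gives a short proof of this
theorem of Kindermann, with the same constant. The proof consists of one
algebraic identity for numbers of equal sign and one application of Young's
inequality for numbers of opposite sign. It needs neither a search for
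extrema nor duality.
\end{abstract}

\section{Introduction}
Let $J$ be a convex functional on a Banach space $X$. Each subgradient
$\xi_x\in\partial J(x)$ gives rise to a Bregman distance
\[ \Breg{\xi_x}(y,x) = J(y)-J(x)-\dual{\xi_x,y-x} \geq 0, \]
whose value usually depends on the order of $x$ and $y$. One speaks of
approximate symmetry if the two orders give comparable values, so that an
error estimate for one of them carries over to the other. For powers of
Lebesgue norms, this property was established by Kindermann
\cite[Theorem~1]{K19}:

\begin{theorem}\label{mainth}
Let $1<p<\infty$, let $X=\ell_p$ or $X=L^p(\Omega)$, and let $J=\|\cdot\|^p$.
Put $C_p=2\max\{p-1,\frac{1}{p-1}\}$. Then all $x,y\in X$,
$\xi_x\in\partial J(x)$, and $\xi_y\in\partial J(y)$ satisfy
\begin{equation}\label{main}
\frac{1}{C_p}\Breg{\xi_x}(y,x)\leq \Breg{\xi_y}(x,y)\leq C_p\Breg{\xi_x}(y,x).
\end{equation}
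\end{theorem}

The proof in \cite{K19} passes to scalars and bounds the maximum of the
quotient of the two distances. For $p<2$, the quotient is extended across its
singularity by de~l'Hospital's rule, its limits at $0$ and $\infty$ are
computed, and its interior maxima are examined through the first-order
condition, separately for equal and opposite signs. The range $p>2$ is then
reached by Fenchel duality. The reciprocal of the best constant in
\eqref{main} is known in optimization as the symmetry coefficient
\cite{BBT17}. Nilsson and Giselsson \cite{NG25}, who also work with the
extrema of this quotient and with duality, showed that the coefficient of
$|\cdot|^p$ exceeds $\frac{1}{2p}$ for $p>2$ and is asymptotic to
$\frac{1}{2p}$ as $p\to\infty$.

We keep from \cite{K19} the passage to scalars and the distinction of signs,
but we do not form the quotient. Our main observation is that, for equal
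signs, a suitable linear combination of the two distances is a positive
multiple of the gap between the function $r^{p-1}$ and one of its tangents;
see \eqref{key}. For opposite signs there is no cancellation, and the
distances can be compared term by term.

\section{The Bregman distance on the real line}
Throughout, we abbreviate
\[ m=p-1>0, \qquad K=\max\{m,\tfrac1m\}, \qquad\text{so that}\quad C_p=2K. \]
The Bregman distance of the convex function $|\cdot|^p$ on $\R$ is
\[ d(s,t)=|s|^p-|t|^p-p\,|t|^{m}\sign(t)\,(s-t)\geq 0. \]
Let $a=|s|$ and $b=|t|$, and set $\theta=1$ if $st>0$ and $\theta=-1$
otherwise. Multiplying out, we get
\begin{equation}\label{form}
d(s,t)=a^p+m\,b^p-\theta\,p\,a\,b^m, \qquad
d(t,s)=m\,a^p+b^p-\theta\,p\,a^m b.
\end{equation}

This formula is all that the proof requires, but two examples may explain the
constant. First, $d(1,0)=1$ and $d(0,1)=m$, so no constant below $K$ is
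possible. Second, for $b=m^{2/m}$ we have $b\to1$ as $p\to\infty$, and hence
\[ \frac{d(-1,b)}{m\,d(b,-1)}=\frac{1+m^3b+p\,m^2}{m\,(m+m^2b+p\,b)}\to 2. \]
Thus, in agreement with \cite{NG25}, the factor $2$ in $C_p$ cannot be
replaced by a smaller number independent of $p$.

We also mention that $d(s,t)$ is known to lie between two positive multiples
of the symmetric expression $(s-t)^2\max\{|s|,|t|\}^{p-2}$; see
\cite[Lemma~6]{BDL14} and \cite{BW21}. This yields \eqref{main} with some
constant, but it does not yield Theorem~\ref{mainth}. The upper multiple is
at least $p(p-1)/2$ (let $s\to t=1$) and the lower one is at most $1$ (take
$s=1$, $t=0$), so their quotient exceeds $C_p$ for all $p>4$.

\section{The proof of Theorem~\ref{mainth}}
We first settle the scalar case.

\begin{lemma}\label{scalar}
For all $s,t\in\R$ we have $d(s,t)\leq 2K\,d(t,s)$. If $st>0$, the factor $2$
can be dropped.
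\end{lemma}

\begin{proof}
Let $st>0$. From \eqref{form} and $m^2-1=p(m-1)$ we obtain
\begin{equation}\label{key}
m\,d(t,s)-d(s,t)=p\,a\,\bigl[\,b^m-a^m-m\,a^{m-1}(b-a)\,\bigr].
\end{equation}
The bracket is the difference at $r=b$ between $r^m$ and its tangent at $a$.
For $m\geq1$ it is nonnegative by convexity, so $d(s,t)\leq K\,d(t,s)$.
For $m<1$ it is nonpositive by concavity, so $d(t,s)\leq K\,d(s,t)$, which is
the same assertion with $s$ and $t$ renamed.

Let $st\leq0$. We use Young's inequality $p\,a\,b^m\leq a^p+m\,b^p$, which
just says that $d(a,b)\geq0$, and then $1\leq Km$ and $m\leq K$. By
\eqref{form}, this gives
\begin{equation}\label{opp}
d(s,t)\leq 2\,(a^p+m\,b^p)\leq 2K\,(m\,a^p+b^p)\leq 2K\,d(t,s),
\end{equation}
as claimed.
\end{proof}

The first step in \eqref{opp} is a standard estimate, used for instance in
the proof of \cite[Lemma~H.1]{LLK24}.

\begin{proof}[Proof of Theorem~\ref{mainth}]
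We regard $\ell_p$ as $L^p$ for the counting measure. The functional
$J(x)=\int_\Omega|x|^p$ may be differentiated in any direction $h\in X$ under
the integral sign, since the difference quotients with step size at most $1$
are dominated by $p(|x|+|h|)^p$. Its only subgradient at $x$ is therefore the
G\^ateaux derivative $p|x|^m\sign(x)$, and so
\[ \Breg{\xi_y}(x,y)=\int_\Omega d\bigl(x(\omega),y(\omega)\bigr)\,\mathrm{d}\omega. \]
Integrating Lemma~\ref{scalar} gives the right inequality in \eqref{main}.
Exchanging $x$ and $y$ gives the left one.
\end{proof}

We close by showing that the two supplements to the theorem in \cite{K19}
follow as well. The first one allows functions with values in a Hilbert space
$H$, and in particular complex values. For $s,t\in H$, formula \eqref{form}
holds for the Bregman distance of $\|\cdot\|_H^p$, with $a=\|s\|_H$,
$b=\|t\|_H$, and $\theta\in[-1,1]$ such that
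$\operatorname{Re}\dual{s,t}_H=\theta ab$. As in \cite{K19}, only the extreme
values of $\theta$ matter. Indeed, for fixed $a,b$, the expression
$2K\,d(t,s)-d(s,t)$ is affine in $\theta$, and it is nonnegative at
$\theta=\pm1$ by Lemma~\ref{scalar}. Hence it is nonnegative on $[-1,1]$, and
integration gives \eqref{main} on $L^p(\Omega,H)$ with the same constant.

The second one says that the best constant lies between $K$ and $\kappa K$,
where
\[ \kappa=\max_{r\geq1}\frac{r^{\mu}+1}{r^{\mu}+r^{\mu-1}}\geq 1,
\qquad \mu=\frac1K\leq 1. \]
The lower bound was our first example. By Lemma~\ref{scalar} and continuity,
the upper bound has to be checked only for $st<0$. In this case, with $r=a/b$,
\[ \frac{d(s,t)}{d(t,s)}
=\frac{r^{m+1}+(m+1)\,r+m}{m\,r^{m+1}+(m+1)\,r^m+1}. \]
The right-hand side is unchanged when $(m,r)$ is replaced by
$(\frac1m,r^{-m})$, so we may take $m=\mu$. Its numerator $N$ and denominator
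$D$ then satisfy $N(0)\leq D(0)$ and
\[ \frac{N'(r)}{D'(r)}=K\,\frac{r^\mu+1}{r^\mu+r^{\mu-1}}\leq\kappa K
\qquad\text{for all } r>0, \]
because the last fraction is at most $1$ when $r\leq1$. Since $D'>0$,
integration yields $N\leq\kappa K D$.

\end{document}
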